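\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Nfix}{N_{\mathrm{fix}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\allowdisplaybreaks

\title{The price of fixed steps in nonconvex minimization:\\
nearly tight bounds for deterministic methods\\ that tolerate small gradient errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-step first-order method forms each iterate from the past gradients with scalar coefficients chosen in advance.
Such methods are optimal in smooth convex minimization.
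We study them on lower-bounded nonconvex functions with Lipschitz gradients and Hessians, where the optimal dimension-free complexity of finding an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-7/4})$.
We prove that every deterministic fixed-step method that tolerates adversarial relative gradient errors of size $\delta\in(0,1]$ needs $\Omega\bigl(\varepsilon^{-15/8}/\log^3(1/(\varepsilon\delta))\bigr)$ queries.
The method may have unlimited memory and coefficients of any sign and magnitude, tuned to all problem parameters.
Since $\delta$ enters only logarithmically, the exponent $15/8$ persists for $\delta=\exp(-\varepsilon^{-o(1)})$.
For $\delta$ at most a small multiple of $\sqrt{\varepsilon}$, we determine the fixed-step complexity in all parameters up to this logarithmic factor, and an adaptive method still needs only $O(\varepsilon^{-7/4})$ queries.
Thus, a deterministic method that is both optimal and tolerant of such errors must contain a nonlinear mechanism, such as a restart or velocity control.
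The case of exact gradients, $\delta=0$, remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the unconstrained problem
\[
    \min_{x\in\RR^d} f(x)
\]
for a possibly nonconvex $f$ with an $L$-Lipschitz gradient, an $M$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.
The task is to reach an $\varepsilon$-stationary point, that is, a point with $\norm{\nabla f(x)}\le\varepsilon$, using few gradient queries.
The optimal dimension-free number of queries is $\Theta(\varepsilon^{-7/4})$~\cite{LL22,Z26}.

In continuous time, this rate comes from dynamics that are linear in the gradient.
Averages of the solution of $\ddot x+\beta(t)\dot x+\nabla f(x)=0$ attain it for a suitable constant damping~\cite{OMT26} and, as Ushiyama and Sato~\cite{US26} showed, for $\beta(t)\propto t^{-1/7}$.
The known deterministic algorithms have an additional, nonlinear ingredient.
They monitor the trajectory and either restart~\cite{LL22,MT24,MT25} or reduce the velocity when it becomes large~\cite{US26}.
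The velocity control of~\cite{US26} has no counterpart in the ODE and enters only through the discretization.
One may therefore suspect that a better discretization, or a method designed by computer, could do without it.

To make the question precise, we consider all methods that are linear in the gradients.
A \emph{fixed-step method} with $N$ queries is a strictly lower triangular real matrix $H=(h_{ki})_{0\le i,k<N}$.
It generates
\begin{equation}\label{eq:method}
    x_k=-\sum_{i<k}h_{ki}\,g_i,\qquad k=0,\dots,N-1,
\end{equation}
where $g_i$ is the answer of the gradient oracle at $x_i$.
The matrix may depend on $L$, $M$, $\Delta$, and $\varepsilon$, but not on $f$ or $d$.
Averaged outputs are included by listing them as additional queries.
This class contains momentum methods with arbitrary schedules, extragradient methods, and scheduled restarts.
It also contains every explicit Runge--Kutta or linear multistep discretization of the above ODE with predetermined steps and zero initial velocity.

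We ask the method to tolerate a small relative error.
A \emph{$\delta$-run} on $f$ is a sequence satisfying~\eqref{eq:method} and
\begin{equation}\label{eq:error}
    \norm{g_k-\nabla f(x_k)}\le\delta\norm{\nabla f(x_k)}\qquad\text{for all }k.
\end{equation}
Let $\Nfix(\delta)$ be the least $N$ for which some fixed-step method satisfies $\min_k\norm{\nabla f(x_k)}\le\varepsilon$ in every $\delta$-run on every function of the class.
Define $\Nad(\delta)$ in the same way for adaptive deterministic methods, in which $x_k$ may be any function of $g_0,\dots,g_{k-1}$.
The problem parameters enter through
\[
    \nu:=\frac{\Delta\sqrt M}{\varepsilon^{3/2}},\qquad \kappa:=\frac{L}{\sqrt{M\varepsilon}}.
\]

\subsection{Main contributions}
Suppose that $\nu$ and $\kappa$ exceed an absolute constant.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:lower}) is a lower bound for the entire class~\eqref{eq:method}.
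For every $\delta\in(0,1]$,
\[
    \Nfix(\delta)\ge c\,\nu\left(\sqrt\kappa+\frac{\min\{\kappa,\nu^{1/4}\}}{\log^3(\nu/\delta)}\right).
\]
The first term is known~\cite{Z26}.
The second term is new, and nothing is assumed about the entries of $H$.

\item For $0<\delta\le1/(100\kappa)$, this bound is tight up to the logarithmic factor (Theorem~\ref{thm:upper}).
Up to that factor, $\Nfix(\delta)$ is of order
\[
    \min\left\{\frac{\Delta L}{\varepsilon^{2}},\ \ \frac{\Delta L^{1/2}M^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta^{5/4}M^{5/8}}{\varepsilon^{15/8}}\right\},
\]
whereas $\Nad(\delta)$ is of order $\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$ under the same errors.
\end{itemize}
For fixed $L$, $M$, $\Delta$ and polynomially small $\delta$ in this range, the fixed-step exponent is therefore $15/8$, halfway between those of gradient descent and the optimal methods.
When $\nu\ge\kappa^4$, an error-tolerant fixed-step method improves on gradient descent by at most the logarithmic factor.

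\subsection{Related work}\label{sec:rel}
\paragraph{Nonconvex acceleration.}
The rate $\varepsilon^{-7/4}$ was first obtained from gradients alone with logarithmic factors~\cite{CDHS17,JNJ18}, which were removed in~\cite{LL22}.
Zhou~\cite{Z26} raised the lower bound of~\cite{CDHS21} to $\Omega(\varepsilon^{-7/4})$, and Zhang et al.~\cite{ZWZ26} extended it to randomized algorithms.
Hermant et al.~\cite{HAD26} asked whether mechanisms that control the momentum are necessary.
They showed that, with exact gradients, random coefficients can replace them, the guarantee holding in expectation on an event of high probability.
We address deterministic coefficients; see Table~\ref{tab:methods}.

\begin{table}[tbp]
\centering
\caption{Dependence on $\varepsilon$ for fixed $L$, $M$, $\Delta$. In the last two rows, $a>1/2$ is any constant, and $\tilde\Theta$ hides a factor $\log^3(1/\varepsilon)$.}
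\label{tab:methods}
\smallskip
\begin{tabular}{llll}
\toprule
Methods & Error $\delta$ & Queries & Reference\\
\midrule
Adaptive, deterministic & $0$ & $\Theta(\varepsilon^{-7/4})$ & \cite{LL22,US26,Z26}\\
Fixed-step, randomized & $0$ & $O(\varepsilon^{-7/4})$ & \cite{HAD26}\\
\midrule
Adaptive, deterministic & $\varepsilon^{a}$ & $\Theta(\varepsilon^{-7/4})$ & Theorem~\ref{thm:upper}, \cite{Z26}\\
Fixed-step, deterministic & $\varepsilon^{a}$ & $\tilde\Theta(\varepsilon^{-15/8})$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Fixed-step methods and performance estimation.}
Algorithm design by performance estimation searches over the matrices $H$ in~\eqref{eq:method}~\cite{DT14,DVPR24}.
For smooth convex and strongly convex minimization with exact gradients, this restriction loses nothing: the methods of~\cite{KF16,TD23} match the lower bounds of~\cite{D17,DT22} for arbitrary deterministic methods.
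The relative error model~\eqref{eq:error} is common in this literature~\cite{LRP16,dGT17}.

\paragraph{Lower bounds for restricted classes of methods.}
Arjevani and Shamir~\cite{AS16} analyze oblivious methods through the polynomials that they generate on quadratics.
We use the same polynomials.
Goujaud, Taylor, and Dieuleveut~\cite{GTD23} construct cycles of the heavy-ball method and observe that dilation makes them compatible with any Hessian Lipschitz constant.
Dilation is also central here, but we must keep the initial gap bounded.
Ma and Zhang~\cite{MZ26} treat predetermined heavy-ball schedules on convex functions.
Shaping a function between the iterates of a given method is a device used in~\cite{CGT10,DS20}.
The chain in Step~2 of our proof is a variant of those in~\cite{CDHS21,Z26}; in particular, applying the nonlinearity to block averages of a quadratic path is taken from~\cite{Z26}.

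\paragraph{Results used in the analysis.}
We use the following two results.

\begin{proposition}[{\cite[main theorem, case $p=2$]{Z26}}]\label{prop:zhou}
There are absolute constants $c,C>0$ such that, if $\nu,\kappa\ge C$, every deterministic first-order method with an exact oracle needs at least $c\nu\sqrt\kappa$ queries to reach an $\varepsilon$-stationary point of some function in the class.
\end{proposition}

\begin{proposition}[{Hessian-free inequalities~\cite[Lemmas~3.1 and~3.2]{MT24}}]\label{prop:HF}
If $\nabla^2f$ is $M$-Lipschitz, then for all points $x,y,z_i$ and all weights $w_i\ge0$ with $\sum_i w_i=1$,
\begin{align}
    \Bigl\|\nabla f\Bigl(\sum_iw_iz_i\Bigr)-\sum_iw_i\nabla f(z_i)\Bigr\|&\le\frac M2\sum_{i<j}w_iw_j\norm{z_i-z_j}^2,\label{eq:HF1}\\
    f(x)-f(y)&\le\frac12\inpr{\nabla f(x)+\nabla f(y)}{x-y}+\frac M{12}\norm{x-y}^3.\label{eq:HF2}
\end{align}
\end{proposition}

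\subsection{Notation, assumptions and organization}
\paragraph{Notation.}
Norms are Euclidean norms or the induced operator norms.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line; constants with subscripts are fixed.

\paragraph{Assumptions.}
Let $\mathcal F(L,M,\Delta)$ be the set of $C^2$ functions on $\RR^d$, for arbitrary $d$, with an $L$-Lipschitz gradient, an $M$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.
Replacing $f(x)$ by $f(rx)/(\varepsilon r)$ with $r=\sqrt{\varepsilon/M}$ multiplies $H$ by a scalar and preserves~\eqref{eq:error}.
In all proofs, we therefore take $\varepsilon=1$ and work with the class $\mathcal F(\kappa,1,\nu)$.

\paragraph{Organization.}
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:discussion} describes what remains open.
Three lemmas used in Section~\ref{sec:lower} are proved in Sections~\ref{sec:transfer} and~\ref{sec:lifts}.

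\section{Lower bound for fixed-step methods}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all $\nu,\kappa\ge C$ and $0<\delta\le1$,
\begin{equation}\label{eq:lower}
    \Nfix(\delta)\ge c\,\nu\left(\sqrt\kappa+\frac{\min\{\kappa,\nu^{1/4}\}}{\log^3(\nu/\delta)}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{rmk:tiny}
Fix $L$, $M$, and $\Delta$.
If a family of fixed-step methods uses $O(\varepsilon^{-7/4})$ queries, then for small $\varepsilon$ it fails already under relative errors of size $\exp(-c'\varepsilon^{-1/24})$, for some $c'>0$ independent of $\varepsilon$.
\end{remark}

\begin{remark}
A list of $J$ fixed-step methods with $N$ queries each is a single method with a block diagonal matrix.
If $JN$ is smaller than the right-hand side of~\eqref{eq:lower}, there is thus one function on which every method in the list has a failing $\delta$-run.
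In particular, the bound applies to the total cost of a hyperparameter search over a predetermined list.
\end{remark}

The exponent comes from the following heuristic, which is not used in the proof.
Suppose that a method crosses a slope of unit length and unit height in $K$ queries.
By linearity, it crosses a copy of length $a$ and height $a^2$ in the same way.
The queries are then about $a/K$ apart, and between two of them we can insert an unseen upward step of height $(a/K)^3$.
For $a\approx K^2$, these steps cancel the descent.
An initial gap of order $K^4$ should therefore suffice to drive the method uphill, which suggests that $K\gtrsim\nu^{1/4}$ is necessary.

A general matrix $H$, however, has no single trajectory or speed.
It can branch, return to earlier points, and cancel earlier gradients.
The next proposition handles all such behavior.

\begin{proposition}\label{prop:main}
There are absolute constants $C_0,C_1,C$ with the following property.
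Let $N\ge2$ and $0<\delta\le1$, and set
\[
    \theta:=\frac{\delta}{C_0N^5},\qquad\Lambda:=\log\frac1\theta.
\]
Let $K$ be a power of two with $C_1\Lambda^3\le K\le N$.
For every fixed-step method with $N$ queries, there are a $C^\infty$ function
\[
    f\in\mathcal F\left(CK,\ 1,\ C\Bigl(\frac{\Lambda^3N}{K}+K^4\Bigr)\right)
\]
in dimension at most $CN^3\Lambda$ and a $\delta$-run on $f$ such that $\norm{\nabla f(x_k)}>1$ for all $k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An exact run is a $\delta$-run, so Proposition~\ref{prop:zhou} gives $\Nfix(\delta)\ge c\nu\sqrt\kappa$.
Put $\ell=\log(\nu/\delta)$ and $K_*=\min\{\kappa,\nu^{1/4}\}$.
If $K_*\le C_2\ell^3$, the second term in~\eqref{eq:lower} is at most a constant multiple of the first, and we are done.

Otherwise, let $N=\lfloor c_1\nu K_*/\ell^3\rfloor$, and let $K$ be the power of two in $(c_2K_*/2,c_2K_*]$, where $c_1,c_2\le1$.
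Since $N\le\nu^{5/4}$, we have $\Lambda\le C\ell$.
Choose $c_2$ so that $CK\le\kappa$ and $CK^4\le\nu/2$.
Next choose $c_1$ so that $C\Lambda^3N/K\le\nu/2$.
Finally, using $\nu\ge K_*>C_2\ell^3$, choose $C_2$ so that $C_1\Lambda^3\le K\le N$.
By Proposition~\ref{prop:main}, every method with $N$ queries fails on $\mathcal F(\kappa,1,\nu)$.
Shorter methods fail as well, since they can be padded with zero rows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We take $C_0$ so large that $\theta\cdot CN^4\le\delta$ for each of the finitely many absolute constants $C$ for which this is used below.
It suffices to construct $f$ with $\|\nabla^3f\|\le C$.
Indeed, one can apply that construction to $H/t$ and pass to $tf(x/t)$ for a suitable constant $t\ge1$.

The function consists of a chain and auxiliary components.
The chain has a large gradient at every query that has not reached its end.
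We show that reaching the end so early makes the method amplify small errors, and the auxiliary components turn this amplification into a large gradient at the remaining queries.

\paragraph{Step 1: Gains.}
For $\lambda\in\mathbb C$, define the polynomial matrices
\[
    R(\lambda):=(I+\lambda H)^{-1},\qquad P(\lambda):=R(\lambda)H.
\]
For $i<k$, we have $R_{ki}(\lambda)=-\lambda P_{ki}(\lambda)$.
If the method runs on $\frac\lambda2w^2$ and the only error is a unit error at time $i$, then the answer at time $k$ is $R_{ki}(\lambda)$.

For $\mu\in\{1,2,4,\dots,K\}$, a \emph{$\mu$-block} is a nonempty set of the form $\{0\le k<N:\lfloor k\mu/K\rfloor=j\}$.
It is an interval of at most $K/\mu$ indices.
Call $\lambda\in\RR$ \emph{admissible} for a pair $i<k$ if either $0\le\lambda\le K$, or $-\mu\le\lambda<0$ for some $\mu$ such that $i$ and $k$ lie in one $\mu$-block.
Define
\[
    \gamma_{ki}:=\max_{\lambda\text{ admissible}}|R_{ki}(\lambda)|,\qquad
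    \Gamma_{ki}:=\max_{i=j_0<j_1<\dots<j_q=k}\ \prod_{t=1}^q\bigl(\theta\gamma_{j_tj_{t-1}}\bigr).
\]
Thus, $\Gamma_{ki}$ is the best gain of a cascade of admissible quadratics that loses a factor $\theta$ at each stage.
The following lemma shows that these cascades control $R$ even at complex curvatures.
Its proof is in Section~\ref{sec:transfer}.

\begin{lemma}\label{lem:transfer}
For all $i<k$, we have
\begin{equation}\label{eq:markov}
    |h_{ki}|\le2N^2\gamma_{ki}.
\end{equation}
Moreover, for $1\le r\le K/2$ and $\zeta\in\mathbb C$ with $|\zeta|\le r$,
\begin{equation}\label{eq:complex}
    |R_{ki}(\zeta)|\le\theta^{-8}\,\Gamma_{ki}\exp\left(C\Lambda^2r\,\frac{k-i}{K}\right).
\end{equation}
\end{lemma}

\paragraph{Step 2: The chain.}
Set
\[
    D:=\lceil60\Lambda\rceil,\qquad T:=\left\lfloor\frac{K}{C_1\Lambda^3}\right\rfloor,\qquad n:=2\left\lceil\frac NT\right\rceil,\qquad p(k):=\left\lfloor\frac kT\right\rfloor.
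\]
We call $p(k)$ the \emph{period} of $k$.
Note that $p(k)\le n/2-1$, $n\le2N$, and $n\le C\Lambda^3N/K$.

Let $\omega=e^{-1/D}$.
Let $Q$ be $D/(1-\omega^2)$ times the tridiagonal matrix of size $(2n+1)D$ with diagonal $(1,1+\omega^2,\dots,1+\omega^2,1)$ and off-diagonal entries $-\omega$.
It is positive definite, and multiplication shows that $(Q^{-1})_{jj'}=\omega^{|j-j'|}/D$.
Since $(1+\omega)/(1-\omega)\le3D$, we have $\norm Q\le3D^2$, and the row sums and the norm of $Q^{-1}$ are at most $3$.

For $0\le b\le n$, let $e_b$ be the indicator vector of $\{2bD+1,\dots,(2b+1)D\}$ divided by $\sqrt D$.
These vectors are orthonormal, and
\begin{equation}\label{eq:green}
    \inpr{e_b}{Q^{-1}e_{b'}}\ge0,\qquad\inpr{e_{b+1}}{Q^{-1}e_b}\ge e^{-3},\qquad\sum_{b'}\inpr{e_b}{Q^{-1}e_{b'}}\le3.
\end{equation}
Fix a $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,1/2]$, $0\le\Psi'\le100$, $\Psi'=100$ on $[1,303]$, and $\Psi'=0$ on $[304,\infty)$.
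The chain is
\[
    \phi(\xi):=\frac12\inpr{\xi}{Q\xi}-100\inpr{e_0}{\xi}-\sum_{b=1}^n\Psi(\inpr{e_b}{\xi}).
\]
It satisfies $\phi(0)=0$, $\inf\phi\ge-Cn$, $\|\nabla^2\phi\|\le CK$, and $\|\nabla^3\phi\|\le C$.

Let $(\xi_k)$ be the exact run of $H$ on $\phi$.
Put $F_{k,0}=100$, and for $b\ge1$ put $u_{k,b}=\inpr{e_b}{\xi_k}$ and $F_{k,b}=\Psi'(u_{k,b})$.
Then $\nabla\phi(\xi_k)=Q\xi_k-\sum_bF_{k,b}e_b$.
We claim that
\begin{equation}\label{eq:finish}
    \norm{\nabla\phi(\xi_k)}\le1\quad\Longrightarrow\quad F_{k,n}\ne0.
\end{equation}
Indeed, write $\xi_k=Q^{-1}\bigl(\sum_bF_{k,b}e_b+\nabla\phi(\xi_k)\bigr)$.
If $\norm{\nabla\phi(\xi_k)}\le1$ and $F_{k,b}=100$, then~\eqref{eq:green} gives $1<100e^{-3}-3\le u_{k,b+1}\le303$.
Hence $F_{k,b+1}=100$, and~\eqref{eq:finish} follows by induction on $b$.

Regarding the numbers $F_{i,b}$ as given and solving the linear recursion~\eqref{eq:method}, we obtain
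\begin{equation}\label{eq:duhamel}
    u_{k,b}=\sum_{i<k}\sum_{b'=0}^nG_{ki}^{bb'}F_{i,b'},\qquad G_{ki}^{bb'}:=\inpr{e_b}{P_{ki}(Q)e_{b'}}.
\end{equation}
We bound these coefficients by the usual argument for functions of band matrices (cf.~\cite{DMS84}).
Since $Q$ is tridiagonal, $\inpr{e_b}{Q^je_{b'}}=0$ for $j<D|b-b'|$.
Cauchy's estimate for the coefficients of $P_{ki}$ on the circle of radius $6D^2\ge2\norm Q$ yields
\[
    |G_{ki}^{bb'}|\le2\cdot2^{-D|b-b'|}\max_{|\zeta|=6D^2}|P_{ki}(\zeta)|\le\theta^{40|b-b'|}\max_{|\zeta|=6D^2}|R_{ki}(\zeta)|.
\]
Choose $C_1$ so large that $6D^2\le K/2$ and that, for $r=6D^2$, the argument of the exponential in~\eqref{eq:complex} is at most $\Lambda(k-i)/T$.
Since $(k-i)/T\le p(k)-p(i)+1$, we get
\[
    |G_{ki}^{bb'}|\le\Gamma_{ki}\,\theta^{40|b-b'|-9-(p(k)-p(i))}.
\]
Introduce the weights
\[
    a_{k,b}:=\theta^{20(p(k)-b)},
\]
which grow along the chain and decay with time.
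Then
\[
    a_{k,b}|G_{ki}^{bb'}|\le a_{i,b'}\,\Gamma_{ki}\,\theta^{20|b-b'|+19(p(k)-p(i))-9},
\]
and consequently
\begin{equation}\label{eq:weighted}
    a_{k,b}|G_{ki}^{bb'}|\le\theta^{10}\,\Gamma_{ki}\,a_{i,b'}\qquad\text{unless }b'=b\text{ and }p(i)=p(k).
\end{equation}

\paragraph{Step 3: Amplitudes.}
The terms excluded in~\eqref{eq:weighted} describe the action of one link on itself within one period.
We separate them from the rest.
For $1\le b\le n$, define
\[
    z_{k,b}:=\sum_{\substack{i<k\\p(i)=p(k)}}F_{i,b}\,P_{ki}(Q)e_b,\qquad y_{k,b}:=Qz_{k,b}-F_{k,b}e_b,\qquad t_{k,b}:=u_{k,b}-\inpr{e_b}{z_{k,b}}.
\]
The vectors $z_{k,b}$ solve the same linear recursion with only these forcing terms, that is,
\begin{equation}\label{eq:local}
    z_{k,b}=-\sum_{\substack{i<k\\p(i)=p(k)}}h_{ki}\,y_{i,b}.
\end{equation}
Define the amplitudes recursively by
\begin{equation}\label{eq:rho}
    \rho_k:=\max\Bigl\{1,\ \max_{1\le b\le n}a_{k,b}\norm{y_{k,b}},\ \max_{i<k}\theta\gamma_{ki}\rho_i\Bigr\}.
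\end{equation}
In particular, $\rho_k\ge\Gamma_{ki}\rho_i$ for $i<k$.

\begin{lemma}\label{lem:amp}
For every $k$, the following hold.
\begin{enumerate}
\item[(a)] $a_{k,b}|t_{k,b}|\le\theta^7\rho_k$ for $1\le b\le n$.
\item[(b)] If $0\le b\le n$ and $F_{k,b}\ne0$, then $\rho_k\ge\theta^2a_{k,b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$.
The number $t_{k,b}$ is the sum of those terms of~\eqref{eq:duhamel} to which~\eqref{eq:weighted} applies.
For such a term with $F_{i,b'}\ne0$, part~(b) at time $i$ gives
\[
    a_{k,b}|G_{ki}^{bb'}|F_{i,b'}\le100\,\theta^{8}\,\Gamma_{ki}\rho_i\le100\,\theta^8\rho_k.
\]
There are at most $N(n+1)\le3N^2$ terms, which proves~(a).

For $b=0$, part~(b) follows from $a_{k,0}\le1$.
For $b\ge1$, the condition $F_{k,b}\ne0$ implies $u_{k,b}>1/2$, so $|t_{k,b}|\ge1/4$ or $\norm{z_{k,b}}\ge1/4$.
In the first case, (b) follows from~(a).
In the second case, \eqref{eq:local} gives an index $i<k$ in the same period with $|h_{ki}|\norm{y_{i,b}}\ge1/(4N)$.
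Since $a_{i,b}=a_{k,b}$, we conclude from~\eqref{eq:rho} and~\eqref{eq:markov} that
\[
    \rho_k\ge\theta\gamma_{ki}\,a_{k,b}\norm{y_{i,b}}\ge\frac{\theta a_{k,b}}{8N^3}\ge\theta^2a_{k,b}.\qedhere
\]
\end{proof}

\paragraph{Step 4: The function and the run.}
We now realize a common multiple $\sigma\rho_k$ of the amplitudes as a lower bound on $\norm{g_k}$.
Concave pieces are needed for this, and they must not create a large gap.
We lift them by steps that the relevant queries do not see.
The next two lemmas are proved in Section~\ref{sec:lifts}.

\begin{lemma}\label{lem:stair}
Let $I$ be a compact interval of length $\ell>0$, let $Z\subset I$ have at most $m$ elements, and let $A>0$.
There is a nondecreasing $C^\infty$ function $S$ that equals $0$ to the left of $I$ and $A$ to the right of $I$, and satisfies $S'=0$ on $Z$ and
\[
    |S^{(j)}|\le CA\,(m+1)^{j-1}\ell^{-j}\qquad(j=1,2,3).
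\]
\end{lemma}

\begin{lemma}\label{lem:concave}
Let $1\le\mu\le K$ and $0\prec E\preceq\mu I$, and put $r(w)=\sqrt{\inpr{w}{Ew}/\mu}$.
Consider a list of at most $K/\mu$ points $w_j$, of which $q$ satisfy $\theta\le r(w_j)\le\theta^{-1}$.
There is a $C^\infty$ function $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$, and
\[
    \|\nabla^2\psi\|\le CK,\qquad\|\nabla^3\psi\|\le C,\qquad\inf\psi\ge-32\mu^3q^4,\qquad\norm{\nabla\psi(w_j)+Ew_j}\le\mu\theta\ \text{ for all }j.
\]
\end{lemma}

The function $f$ is a sum of functions of disjoint groups of variables.
Since~\eqref{eq:method} acts on each group separately, we can specify the answers group by group.
The scale is
\[
    \sigma:=\theta^{20s+10},\qquad s\in\{1,\dots,n/2\},
\]
where $s$ is chosen in Step~5.
None of the quantities in Steps~1--3 depends on $s$.

\smallskip
\emph{The chain.}
The first summand is $\phi$, and its answers are exact.

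\smallskip
\emph{Probes.}
For each pair $i<k$, introduce one variable and choose an admissible $\lambda_{ki}$ attaining $\gamma_{ki}$.
The \emph{reference run} of this variable is the run on $\frac12\lambda_{ki}w^2$ whose only error is $\theta\rho_i$, added at time $i$.
Its answer at time $k$ has absolute value $\theta\gamma_{ki}\rho_i$.
If $\lambda_{ki}\ge0$, the summand is this quadratic, and the answers are $\sigma$ times those of the reference run.

If $\lambda_{ki}<0$, assign the variable to one pair $(\mu,B)$ such that $B$ is a $\mu$-block containing $i$ and $k$, and $|\lambda_{ki}|\le\mu$.
Consider a pair $(\mu,B)$ to which some variables are assigned.
Let $E$ be the diagonal matrix of their values $-\lambda_{ki}$, and let $w_j$, $j\in B$, be the vectors of their positions in the reference runs.
The summand for this group is the function $\psi$ of Lemma~\ref{lem:concave} for the points $\sigma w_j$, $j\in B$.
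Denote the corresponding count by $q_{\mu,B}$.
At times in $B$, the answers are $\sigma$ times those of the reference runs, and at all other times they are exact.
The group stays at the origin before $B$, so its position at each time $j\in B$ is indeed $\sigma w_j$.

At a given time $k$, at most $N$ probes receive the added error $\sigma\theta\rho_k$, and $k$ lies in one block for each $\mu$.
The total error in all probes is therefore at most
\begin{equation}\label{eq:err1}
    N\theta\,\sigma\rho_k+\sum_\mu\mu\theta\le N\theta\,\sigma\rho_k+2K\theta.
\end{equation}

\smallskip
\emph{Copies of the links.}
For each period $p$ and each $1\le b\le n$, introduce a vector variable $z$ of the same size as $\xi$, and put $\alpha=\sigma\theta^{20(p-b)}$.
Thus, $\alpha=\sigma a_{k,b}$ for $k$ in period $p$.
By the form of $\sigma$, either $\alpha\le\theta^{10}$ or $\alpha\ge\theta^{-10}$.
In the first case, the summand is $\frac12\inpr z{Qz}$.
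In the second case, it is
\[
    \frac12\inpr z{Qz}+\alpha^2\,(S-\Psi)\left(\frac{\inpr{e_b}z}{\alpha}\right).
\]
Here, $S$ is given by Lemma~\ref{lem:stair} for $I=[0,1/2]$, $A=\sup\Psi$, and the at most $T$ numbers $\inpr{e_b}{z_{k,b}}$ with $p(k)=p$ that lie in $I$.
Since $S\ge\Psi$, the summand is nonnegative in both cases, and it vanishes at the origin.
Its second derivative is bounded by $3D^2+CT\le CK$.
Its third derivative is zero in the first case and at most $CT^2/\alpha\le C$ in the second.

The answer at a time $k$ in period $p$ is $\alpha y_{k,b}$, and at all other times it is exact.
By~\eqref{eq:local}, the position at a time $k$ in period $p$ is $\alpha z_{k,b}$.
The error at that time is at most $100\,\theta^{10}$ in the first case.
In the second case, Lemma~\ref{lem:amp}(a) bounds it by
\[
    \alpha\,\bigl|\Psi'(u_{k,b})-\Psi'(u_{k,b}-t_{k,b})\bigr|\le C\sigma a_{k,b}|t_{k,b}|\le C\theta^7\sigma\rho_k.
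\]
Hence, the total error in all copies at time $k$ is at most
\begin{equation}\label{eq:err2}
    Cn\theta^7\max\{1,\sigma\rho_k\}.
\end{equation}

\paragraph{Step 5: Verification.}
The summands depend on disjoint variables, so $\|\nabla^2f\|\le CK$ and $\|\nabla^3f\|\le C$.
The dimension is at most $N^2+(1+n^2)(2n+1)D\le CN^3\Lambda$.

We next choose $s$ and bound the gap.
Over all pairs $(\mu,B)$, there are at most $N(1+\log_2K)$ numbers $r(w_j)$, and they do not depend on $s$.
Each of them satisfies $\theta\le\sigma r(w_j)\le\theta^{-1}$ for at most one $s$.
Therefore, for some $s$,
\[
    \sum_{\mu,B}q_{\mu,B}\le\frac{N(1+\log_2K)}{n/2}\le T(1+\log_2K)\le K.
\]
Fix this $s$.
Only $\phi$ and the functions $\psi$ can be negative, and $\mu q_{\mu,B}\le K$.
It follows that
\[
    f(0)-\inf f\le Cn+32\sum_{\mu,B}\mu^3q_{\mu,B}^4\le Cn+32K^3\sum_{\mu,B}q_{\mu,B}\le C\left(\frac{\Lambda^3N}K+K^4\right).
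\]

It remains to check the run.
If $\rho_k>1$, the maximum in~\eqref{eq:rho} is attained by a term which, multiplied by $\sigma$, is the norm of a component of $g_k$.
Thus, $\norm{g_k}\ge\sigma\rho_k$ in this case.
If $\norm{\nabla\phi(\xi_k)}>1$, then $\norm{g_k}>1$ and $\norm{\nabla f(x_k)}>1$.
If instead $\norm{\nabla\phi(\xi_k)}\le1$, then~\eqref{eq:finish}, Lemma~\ref{lem:amp}(b), and $s+p(k)\le n-1$ give
\begin{equation}\label{eq:huge}
    \sigma\rho_k\ge\theta^{12+20(s+p(k)-n)}\ge\theta^{-8},
\end{equation}
and in particular $\rho_k>1$.
In all cases, $\norm{g_k}\ge\max\{1,\sigma\rho_k\}$.
By~\eqref{eq:err1} and~\eqref{eq:err2},
\[
    \norm{g_k-\nabla f(x_k)}\le CN\theta\norm{g_k}\le\frac\delta2\norm{g_k}.
\]
This implies $\norm{\nabla f(x_k)}\ge\norm{g_k}/2$ and hence~\eqref{eq:error}.
It also shows that $\norm{\nabla f(x_k)}>1$ in the case~\eqref{eq:huge}, which completes the proof.
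\end{proof}

\section{Matching upper bounds}\label{sec:upper}
We now show that Theorem~\ref{thm:lower} is tight up to the logarithmic factor and that the same errors do not slow down adaptive methods.
The argument adapts the heavy-ball analyses of~\cite{MT25,US26}; the weighted combination of descent inequalities is the one used in~\cite{US26}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $\nu,\kappa\ge1$ and $0\le\delta\le1/(100\kappa)$,
\[
    \Nfix(\delta)\le C\nu\min\{\kappa,\ \sqrt\kappa+\nu^{1/4}\},\qquad\Nad(\delta)\le C\nu\sqrt\kappa.
\]
\end{theorem}

\begin{proof}
A gradient step of size $1/(2\kappa)$ with relative error $\delta\le1/4$ decreases $f$ by at least $\norm{\nabla f(x)}^2/(6\kappa)$.
Hence, $\Nfix(\delta)\le C\nu\kappa$.

For the other bounds, let $m$ be an integer with $2\sqrt\kappa\le m\le3\kappa$, and consider
\begin{equation}\label{eq:hb}
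    v_0=0,\qquad v_{k+1}=\Bigl(1-\frac1m\Bigr)v_k-\frac{g_k}{m^2},\qquad x_{k+1}=x_k+v_{k+1}.
\end{equation}
Since $\delta\le1/(32m)$, the errors $\eta_k=g_k-\nabla f(x_k)$ satisfy
\begin{equation}\label{eq:eta}
    \norm{\eta_k}\le2\delta\norm{g_k}\le\frac m{16}\bigl(\norm{v_k}+\norm{v_{k+1}}\bigr).
\end{equation}

\paragraph{Step 1: Energy.}
Put $l=(m-1)/(2m-1)$ and $\hat x_k=x_{k-1}+(1-l)v_k$.
We claim that if $\norm{v_i}\le m$ for all $i<k$, then
\begin{equation}\label{eq:energy}
    f(x_0)-f(\hat x_k)\ge\frac m2\sum_{i<k}\norm{v_i}^2+\frac{m^2}4\norm{v_k}^2\ge\frac m2\sum_{i\le k}\norm{v_i}^2.
\end{equation}
Add $2l$ times~\eqref{eq:HF2} and $1-2l$ times the descent lemma.
Since $0\le1-2l\le1/m$, this gives
\[
    f(x_i)-f(x_{i-1})\le\inpr{l\nabla f(x_i)+(1-l)\nabla f(x_{i-1})}{v_i}+\frac\kappa{2m}\norm{v_i}^2+\frac1{12}\norm{v_i}^3.
\]
The descent lemma also gives $f(\hat x_k)-f(x_{k-1})\le(1-l)\inpr{\nabla f(x_{k-1})}{v_k}+\frac\kappa2\norm{v_k}^2$.
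From~\eqref{eq:hb},
\begin{align*}
    \inpr{lg_i+(1-l)g_{i-1}}{v_i}&=-m\norm{v_i}^2-lm^2\inpr{v_{i+1}}{v_i}+lm^2\inpr{v_i}{v_{i-1}},\\
    (1-l)\inpr{g_{k-1}}{v_k}&=-(1-l)m^2\norm{v_k}^2+lm^2\inpr{v_k}{v_{k-1}}.
\end{align*}
Sum the inequalities for $1\le i<k$ and the one for $\hat x_k$.
The mixed terms cancel.
By~\eqref{eq:eta}, replacing the gradients by the answers costs at most
\[
    \sum_{i=0}^{k-1}\norm{\eta_i}\bigl(\norm{v_i}+\norm{v_{i+1}}\bigr)\le\frac m4\sum_{i\le k}\norm{v_i}^2.
\]
Since $\kappa\le m^2/4$, the coefficient of $\norm{v_i}^2$ in the resulting lower bound on $f(x_0)-f(\hat x_k)$ is at least $m(1-\frac18-\frac1{12}-\frac14)\ge\frac m2$ for $i<k$.
For $i=k$, it is at least $\frac38m^2-\frac m4\ge\frac{m^2}4$.
This proves~\eqref{eq:energy}.

\paragraph{Step 2: Averages.}
Divide the iterations into windows of $2m$ steps.
For the window from $x_{k_0}$ to $x_{k_0+2m}$, set
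\[
    w_k=\frac{m-|k-k_0-m|}{m^2},\qquad\bar x=\sum_{k=k_0}^{k_0+2m}w_kx_k,\qquad\ell=\sum_{k=k_0+1}^{k_0+2m}\norm{v_k}.
\]
The weights sum to one and vanish at both ends.
Summation by parts gives
\[
    \Bigl\|\sum_kw_kg_k\Bigr\|=m^2\,\Bigl\|\sum_{k=k_0+1}^{k_0+2m}\Bigl(w_k-w_{k-1}-\frac{w_k}m\Bigr)v_k\Bigr\|\le2\ell.
\]
By~\eqref{eq:eta} and~\eqref{eq:HF1}, $\norm{\nabla f(\bar x)}\le2\ell+\ell/8+\ell^2/4$.
If $\norm{\nabla f(\bar x)}>1$, it follows that $\ell>1/3$.
By the Cauchy--Schwarz inequality, the window then contributes at least $1/36$ to the right-hand side of~\eqref{eq:energy}.

\paragraph{Step 3: The two methods.}
For the fixed-step bound, we may assume $\nu^{1/4}\le\kappa$.
Take $m=\lceil2\max\{\sqrt\kappa,\nu^{1/4}\}\rceil$.
If $k$ were the first index with $\norm{v_k}>m$, then~\eqref{eq:energy} would give $\nu\ge m^4/4\ge4\nu$.
Hence, \eqref{eq:energy} holds for all $k$, and one of the first $\lfloor36\nu\rfloor+1$ averages is $1$-stationary.
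The iterates and the averages form a fixed-step method with at most $C\nu m$ queries.

For the adaptive bound, take $m=\lceil2\sqrt\kappa\rceil$.
Whenever $\norm{v_k}>m$, abandon the current window and restart~\eqref{eq:hb} from $\hat x_k$.
An abandoned window contributes at least $m^3/2\ge1/36$ to~\eqref{eq:energy}.
Adding~\eqref{eq:energy} over the stretches between restarts shows that one of the first $\lfloor36\nu\rfloor+1$ windows is completed with a $1$-stationary average.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{Exact gradients.}
Theorem~\ref{thm:lower} does not cover $\delta=0$.
The errors serve to pass a signal from one group of variables to another without the reverse force that any coupling term in $f$ would create.
For general matrices $H$, the bounds above place $\Nfix(0)$ only between the orders $\varepsilon^{-7/4}$ and $\varepsilon^{-15/8}$.
By Remark~\ref{rmk:tiny}, a method attaining the smaller order would break down under errors that are exponentially small in a power of $1/\varepsilon$.

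\paragraph{Discretization and algorithm design.}
Among error-tolerant deterministic methods, no explicit linear discretization with predetermined steps can turn the continuous-time rate of~\cite{OMT26,US26} into the same query complexity, whatever its order.
Likewise, optimizing $H$ over the error-tolerant methods cannot produce an optimal method for this class.
A search for such a method must include some feedback, and the proof of Theorem~\ref{thm:upper} shows that one threshold test on the velocity is enough.

\paragraph{Other restrictions.}
The hard function depends on $H$, so the argument does not apply to randomized coefficients such as those of~\cite{HAD26}.
It also uses a dimension polynomial in $N$ and $\log(1/\delta)$.
We do not know whether the logarithmic factor can be removed or how small the dimension can be.

\section{Proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}
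The polynomial $R_{ki}$ has degree less than $N$ and satisfies $R_{ki}'(0)=-h_{ki}$.
Every $\lambda\in[0,1]$ is admissible.
Markov's inequality, $\max_{[0,1]}|p'|\le2(\deg p)^2\max_{[0,1]}|p|$, therefore gives~\eqref{eq:markov}.

To prove~\eqref{eq:complex}, we first bound $R_{ki}$ on the entire real line.

\begin{lemma}\label{lem:real}
For all $i<k$ and $\lambda\in\RR$,
\[
    |R_{ki}(\lambda)|\le\theta^{-8}\,\Gamma_{ki}\left(1+\frac{1+|\lambda|}K\right)^{16\Lambda(k-i)}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the least element of $\{1,2,4,\dots,K\}$ with $\mu\ge\min\{|\lambda|,K\}$.
If two distinct indices lie in one $\mu$-block, then $\mu<K$.
Hence $|\lambda|\le\mu$, and $\lambda$ is admissible for that pair.

Write $H=H_0+H_1$, where $H_0$ retains the entries whose two indices lie in one $\mu$-block, and put $R_0=(I+\lambda H_0)^{-1}$.
Since $H$ is triangular and the blocks are intervals, $R_0$ agrees with $R(\lambda)$ within each block.
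We have the finite expansion
\[
    R(\lambda)=R_0\sum_{q\ge0}(-\lambda H_1R_0)^q.
\]
Consequently, $R_{ki}(\lambda)$ is a sum of products, indexed by the increasing sequences from $i$ to $k$ that contain at most two indices from each block.
A step $j\to j'$ contributes the factor $R_{j'j}(\lambda)$ if it stays in a block and the factor $-\lambda h_{j'j}$ otherwise.
By admissibility and~\eqref{eq:markov}, each factor is at most $2N^2\max\{1,|\lambda|\}\gamma_{j'j}$ in absolute value.

Let $J$ be the number of $\mu$-blocks that meet $[i,k]$.
There are at most $N^{2J}$ sequences, each with at most $2J$ steps.
Using $2N^3K\le1/\theta$, we obtain
\[
    |R_{ki}(\lambda)|\le\Gamma_{ki}\left(\frac{2N^3\max\{1,|\lambda|\}}\theta\right)^{2J}\le\Gamma_{ki}\,e^{X},\qquad X:=2J\Bigl(2\Lambda+\log\max\Bigl\{1,\frac{|\lambda|}K\Bigr\}\Bigr).
\]
Put $x=(1+|\lambda|)/K$.
If $|\lambda|\le K$, then $J\le2+(k-i)\mu/K\le2+2(k-i)x$, and $x\le2\log(1+x)$ because $x\le2$.
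Thus, $X\le8\Lambda+16\Lambda(k-i)\log(1+x)$.
If $|\lambda|>K$, then $J\le2(k-i)$ and $\log(1+x)\ge\log2$, so
\[
    X\le4(k-i)\bigl(2\Lambda+\log(1+x)\bigr)\le16\Lambda(k-i)\log(1+x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:complex}]
We may assume $R_{ki}\not\equiv0$, so that $\Gamma_{ki}>0$.
Put $\lambda(t)=\operatorname{Re}\zeta+t\operatorname{Im}\zeta$.
For any $z\in\mathbb C$, the Poisson formula for the half-plane gives
\[
    \int_{\RR}\log|\lambda(t)-z|\,\frac{dt}{\pi(1+t^2)}=\log\max\{|\zeta-z|,|\bar\zeta-z|\}.
\]
Applying this to the linear factors of $R_{ki}$ yields
\[
    \log|R_{ki}(\zeta)|\le\int_{\RR}\log|R_{ki}(\lambda(t))|\,\frac{dt}{\pi(1+t^2)}.
\]
Let $y=2r/K\le1$.
Then $(1+|\lambda(t)|)/K\le y(1+|t|)$.
The quantity $\log(1+y(1+|t|))$ is at most $y(1+|t|)$ for $|t|\le1/y$ and at most $\log(3y|t|)$ for $|t|>1/y$.
Hence,
\[
    \int_{\RR}\log\bigl(1+y(1+|t|)\bigr)\frac{dt}{\pi(1+t^2)}\le Cy\log\frac2y\le\frac{Cr\Lambda}K.
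\]
Together with Lemma~\ref{lem:real}, this proves~\eqref{eq:complex}.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:stair} and~\ref{lem:concave}}\label{sec:lifts}
Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
The set $Z$ cuts $I$ into at most $m+1$ intervals.
Let $[s_i,s_i+\ell_i]$ be those of length $\ell_i\ge\ell/(2(m+1))$.
Their total length $\ell'$ is at least $\ell/2$.
The function
\[
    S(t)=\frac A{\ell'}\sum_i\ell_i\,\chi\left(\frac{t-s_i}{\ell_i}\right)
\]
has the required values and satisfies $S'=0$ on $Z$.
At any point, at most one term has nonzero derivatives, so $|S^{(j)}|\le C(A/\ell)\max_i\ell_i^{1-j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
We have $r(w)=\norm{(E/\mu)^{1/2}w}$, and $(E/\mu)^{1/2}$ has norm at most one.
Thus, for a smooth function $W$ and $r=r(w)>0$,
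\begin{equation}\label{eq:radial}
    \|\nabla^2(W\circ r)\|\le|W''|+\frac{|W'|}r,\qquad\|\nabla^3(W\circ r)\|\le C\left(|W'''|+\frac{|W''|}r+\frac{|W'|}{r^2}\right).
\end{equation}
For $i\ge0$, let $r_i=2^i\mu(q+1)^2$, and let $m_i$ be the number of indices $j$ with $r(w_j)\in[r_i,r_{i+1}]$.
Then
\begin{equation}\label{eq:sparse}
    \mu(m_i+1)\le2K,\qquad\mu(m_i+1)^2\le r_i.
\end{equation}
The first inequality holds because $m_i\le K/\mu$.
For the second, if $r_{i+1}\le1/\theta$, then $m_i\le q$.
Otherwise, $r_i\ge1/(2\theta)\ge4K^2\ge\mu(m_i+1)^2$.

Apply Lemma~\ref{lem:stair} on each interval $[r_i,r_{i+1}]$ with $A=8\mu r_i^2$ and the radii $r(w_j)$ that lie in it.
Let $S$ be the sum of the resulting functions, which is locally finite.
Then $S=0$ on $[0,r_0]$, and $S'(r(w_j))=0$ for all $j$.
On $[r_i,r_{i+1}]$,
\[
    |S'|\le C\mu r_i,\qquad|S''|\le C\mu(m_i+1),\qquad|S'''|\le\frac{C\mu(m_i+1)^2}{r_i}.
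\]
By~\eqref{eq:radial} and~\eqref{eq:sparse}, $\|\nabla^2(S\circ r)\|\le CK$ and $\|\nabla^3(S\circ r)\|\le C$.
For $t\in[r_{i+1},r_{i+2}]$, we have $S(t)\ge8\mu r_i^2\ge\mu t^2/2$.
Therefore,
\begin{equation}\label{eq:cover}
    S(t)\ge\frac\mu2t^2\qquad\text{for all }t\ge r_1.
\end{equation}

If $q\ge1$, set $\psi(w)=-\frac12\inpr w{Ew}+S(r(w))$.
Then $\nabla\psi(w_j)=-Ew_j$ for all $j$, and~\eqref{eq:cover} gives
\[
    \psi\ge-\frac\mu2r_1^2=-2\mu^3(q+1)^4\ge-32\mu^3q^4.
\]

If $q=0$, then $r_1=2\mu$, and we set
\[
    \psi(w)=-\frac12\inpr w{Ew}\,\chi\left(\frac{r(w)}{r_1}-1\right)+S(r(w)).
\]
By~\eqref{eq:cover}, $\psi\ge0$.
The first term is zero for $r(w)\le r_1$ and is a quadratic form for $r(w)\ge2r_1$.
In between, \eqref{eq:radial} bounds its second derivative by $C\mu$ and its third derivative by $C\mu/r_1\le C$.
Since $q=0$, each listed point falls into one of two cases.
If $r(w_j)>1/\theta\ge2r_1$, then $\nabla\psi(w_j)=-Ew_j$.
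If $r(w_j)<\theta$, then $\nabla\psi(w_j)=0$ and $\norm{Ew_j}\le\mu r(w_j)\le\mu\theta$.
\end{proof}

\end{document}
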